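\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bX}{\mathbf{X}}

\newtheorem{thrm}{Theorem}
\newtheorem{prte}[thrm]{Proposition}

\title{A short proof of the power bound for goodness-of-fit tests\\ in high-dimensional Gaussian linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Verzelen and Villers test a linear hypothesis in Gaussian random design regression by aggregating Fisher tests. Their main theorem is a non asymptotic bound on the power of this procedure, valid for every covariance of the design. We give a self-contained proof of about one page. Markov's inequality is applied to two opposite powers of the ratio of the residual sums of squares, and the critical value cancels when the two bounds are multiplied. No non-central distribution, $\chi^2$ deviation inequality or estimate of a Fisher quantile is needed. The argument also gives a more general statement, with no restriction on the error probabilities.

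\medskip
\noindent\textbf{Key-words:} Linear regression, random design, Fisher test, multiple testing, multiple correlation coefficient, separation rate.
\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent copies of a pair $(Y,X)$ satisfying
\begin{equation}\label{model}
Y=\sum_{i=1}^p\theta_iX_i+\epsilon .
\end{equation}
Here $X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ invertible, and the noise $\epsilon$ is centred Gaussian, has positive variance and is independent of $X$. The vector $\theta$, the matrix $\Sigma$ and the noise variance are unknown, and $p$ may exceed $n$. Given $V\subset\mathcal I:=\{1,\dots,p\}$, the hypothesis to be tested is that $\theta$ vanishes outside $V$.

Verzelen and Villers \cite{VV} run one Fisher test for each set $m$ in a collection of candidate sets of additional covariates. Their main result, Theorem 3 of the arXiv version, says how much some $m$ must reduce the conditional variance of $Y$ for the procedure to reject with probability $1-\delta$. Their upper bounds on the rates of testing, for sparse vectors and for ellipsoids, are all deduced from it.

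\subsection{Presentation of the main results}

We prove this theorem in full, with numerical constants (Theorem \ref{th_VV}). We obtain it from a bound on the \emph{logarithm} of the ratio of conditional variances (Theorem \ref{th_log}), which holds for all levels and all $\delta$. The assumption made in \cite{VV} on these probabilities serves only to linearise an exponential at the end. Besides Cochran's theorem and Markov's inequality, the proof uses only textbook formulae for the Gamma function, recalled in Section \ref{notations}. The minimax lower bounds of \cite{VV} are separate results and are not revisited here.

\subsection{Organization of the paper}

Section \ref{approach} compares the argument with earlier work and fixes the notations. The procedure and the two theorems are stated in Section \ref{procedure}, and Section \ref{detection} gives an application to sparse alternatives. All proofs are in Section \ref{proofs}.

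\section{Description of the approach}\label{approach}

\subsection{Connection with earlier work}

The proof in \cite{VV} is a reduction to fixed design. After regressing each additional covariate on $X_V$, it shows that the statistic is a non-central Fisher variable given the design. It then imports the proof of Theorem 1 of Baraud, Huet and Laurent \cite{BHL}, which rests on an upper bound for Fisher quantiles and on deviation inequalities for central and non-central $\chi^2$ variables. Finally, it finds the law of the random non-centrality parameter, controls its lower tail with the inequality of Laurent and Massart \cite{LM}, and expresses its scale through conditional variances. We are not aware of a later simplification. Verzelen \cite{V12} obtains the rates for sparse alternatives in the ultra-high-dimensional regime, where the assumption of \cite{VV} fails. Steinberger \cite{S16} derives the local asymptotic power of a single Fisher test in random design.

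Our ingredients come from the classical theory of the sample multiple correlation coefficient $R$, whose law was found by Fisher \cite{F28}. The moments of $1-R^2$ go back to Wilks \cite{W32}, and Gurland \cite{G68} studies $R$ through the unconditional characteristic function of the regression sum of squares. Computing moments of a ratio by integrating a Laplace transform is a standard device; see Cressie \emph{et al.} \cite{CDFP}. In the language of special functions, our inequality (\ref{comparison}) reads ${}_2F_1(a,s;a+s;1-\rho)\le\rho^{-as/(a+s)}$, a comparison with a geometric mean of the kind established by Carlson \cite{C66}. We claim no novelty for these facts, and we prove what we need of them in a few lines. The contribution of this note is the way they are combined into a power bound.

\subsection{Principle of the proof}

A Fisher test rejects when the ratio $\Lambda=B/A$ of two residual sums of squares falls below a critical value $\lambda$. Since $(Y,X)$ is Gaussian, the regression of $Y$ on \emph{any} set of covariates is a correctly specified linear model. Hence $A$ and $B$ are multiples of \emph{central} $\chi^2$ variables, even under the alternative. Together with the independence of $B$ and $A-B$, this determines the moments of $\Lambda$.

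Let $\Lambda_0$ have the null law of $\Lambda$. By Markov's inequality, the level is at most $\lambda^s\,\E[\Lambda_0^{-s}]$ and the type II error probability is at most $\lambda^{-s}\,\E_\theta[\Lambda^s]$. The product of these bounds does not involve $\lambda$. As the level is known exactly, a bound on the product is a bound on the type II error.

\subsection{Notations}\label{notations}

We keep the notations of \cite{VV}. The vectors $\bY,\bX_1,\dots,\bX_p\in\mathbb R^n$ contain the observations, $\PP_\theta$ is their law, and $\|.\|_n$ is the Euclidean norm. For $S\subset\mathcal I$, we write $X_S=(X_i)_{i\in S}$ and $\bX_S=(\bX_i)_{i\in S}$, and $\Pi_S$ is the orthogonal projector onto the span of $\bX_S$. We set $d=|V|$ and, for $m\subset\mathcal I\setminus V$, $D_m=|m|$ and $N_m=n-d-D_m$.

The survival function of a Fisher variable $F$ with $(D,N)$ degrees of freedom is $\bar F_{D,N}$. Recall that $(1+DF/N)^{-1}$ has the law $\mathrm{Beta}(N/2,D/2)$. We denote by $\gamma(z)$ the Gamma law with shape $z$ and unit scale, so that $\chi^2(k)/2\sim\gamma(k/2)$. If $G\sim\gamma(z)$, then
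\begin{equation}\label{laplace}
\E\big[G^se^{-tG}\big]=\frac{\Gamma(z+s)}{\Gamma(z)}(1+t)^{-z-s}\qquad(s,t\ge0).
\end{equation}
We also use the Beta integral (for $z,s>0$) and Euler's product formula (for $z>s>0$):
\begin{equation}\label{euler}
\int_0^\infty\frac{t^{s-1}\,dt}{(1+t)^{z+s}}=\frac{\Gamma(s)\Gamma(z)}{\Gamma(z+s)},
\qquad
\frac{\Gamma(z)^2}{\Gamma(z+s)\Gamma(z-s)}=\prod_{k\ge0}\Big(1-\frac{s^2}{(z+k)^2}\Big).
\end{equation}

\section{The testing procedure}\label{procedure}

\subsection{Description of the procedure}

Fix $\alpha\in(0,1)$ and a collection $\M$ of subsets $m$ of $\mathcal I\setminus V$ with $D_m\ge1$ and $N_m\ge1$. Let $(\alpha_m)_{m\in\M}$ be positive deterministic weights with sum at most $\alpha$. The test of \cite{VV} rejects when $T_\alpha>0$, where
\begin{equation}\label{test}
T_\alpha:=\max_{m\in\M}\Big\{\phi_m-\bar F^{-1}_{D_m,N_m}(\alpha_m)\Big\},
\qquad
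\phi_m:=\frac{N_m\|\Pi_{V\cup m}\bY-\Pi_V\bY\|_n^2}{D_m\|\bY-\Pi_{V\cup m}\bY\|_n^2}.
\end{equation}
This is their Procedure $P_1$. Their Procedure $P_2$ replaces every $\alpha_m$ by the $\alpha$-quantile of the smallest $p$-value under the null hypothesis, given the design. By a union bound this quantile is at least $\alpha/|\M|$. The results below, with $\alpha_m=\alpha/|\M|$, therefore apply to $P_2$ as well.

\subsection{Power of the test}

Let $\delta\in(0,1)$. The assumption of \cite{VV} is\footnote{The arXiv version prints the second condition as $\delta\ge\exp2(-N_m/21)$. We state the form used in its proof. Our argument needs only $\log(1/(\alpha_m\delta))\le N_m/5$, which holds under either reading.}
\[
(H_\M)\qquad\qquad \alpha_m\ge e^{-N_m/10}\quad\text{and}\quad\delta\ge2e^{-N_m/21}\qquad\text{for every }m\in\M.
\]

\begin{thrm}[Verzelen and Villers]\label{th_VV}
Assume $(H_\M)$. With the universal constants $L_1=102$ and $L_2=136$, set
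\[
\Delta(m):=\frac{L_1\sqrt{D_m\log\big(\frac2{\alpha_m\delta}\big)}\Big(1+\sqrt{\frac{D_m}{N_m}}\Big)+L_2\Big(1+2\frac{D_m}{N_m}\Big)\log\big(\frac2{\alpha_m\delta}\big)}{n-d}.
\]
Then $\PP_\theta(T_\alpha>0)\ge1-\delta$ whenever some $m\in\M$ satisfies
\begin{equation}\label{cond_VV}
\frac{\var(Y|X_V)-\var(Y|X_{V\cup m})}{\var(Y|X_{V\cup m})}\ge\Delta(m).
\end{equation}
\end{thrm}

The constants are left unspecified in the statement of \cite{VV}, and we have not tried to make them small. Theorem \ref{th_VV} is a consequence of the next result, which does not require $(H_\M)$.

\begin{thrm}\label{th_log}
Set $x_m:=\log\big(\frac1{\alpha_m\delta}\big)$. Then $\PP_\theta(T_\alpha>0)\ge1-\delta$ whenever some $m\in\M$ satisfies
\begin{equation}\label{cond_log}
\log\frac{\var(Y|X_V)}{\var(Y|X_{V\cup m})}\ \ge\ y_m:=6\sqrt{\frac{D_m\,x_m}{N_m(n-d)}}+\frac{8x_m}{N_m}.
\end{equation}
\end{thrm}

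\section{Detecting non-zero coordinates}\label{detection}

The sparse case shows what is gained by dropping $(H_\M)$. Write $\|\theta\|^2:=\theta^t\Sigma\theta$.

\begin{prte}\label{sparse}
Let $V=\varnothing$ and $1\le k\le\min(p,n/2)$. Let $\M$ consist of all subsets of $\mathcal I$ of size $k$, with $\alpha_m=\alpha/|\M|$, and set $\ell:=k\log(ep/k)+\log(1/(\alpha\delta))$. If $\theta$ has at most $k$ non-zero coordinates and
\[
\frac{\|\theta\|^2}{\var(Y)-\|\theta\|^2}\ge e^{25\ell/n}-1,
\]
then $\PP_\theta(T_\alpha>0)\ge1-\delta$.
\end{prte}

For $n\ge25\ell$ the threshold is at most $50\ell/n$, which gives the rate $k\log(ep/k)/n$ of Proposition~5 in \cite{VV}. For smaller $n$, it has the exponential growth that Verzelen \cite{V12} identified in ultra-high dimension when the variance is unknown.

\section{Proofs of Theorems \ref{th_VV} and \ref{th_log} and of Proposition \ref{sparse}}\label{proofs}

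\begin{proof}[Proof of Theorem \ref{th_log}]
Fix $m$ satisfying (\ref{cond_log}). Put $\sigma^2:=\var(Y|X_{V\cup m})$, $\rho:=\var(Y|X_V)/\sigma^2$, and
\[
a:=\frac{n-d}2,\qquad b:=\frac{N_m}2,\qquad
A:=\frac{\|\bY-\Pi_V\bY\|_n^2}{2\sigma^2},\qquad
B:=\frac{\|\bY-\Pi_{V\cup m}\bY\|_n^2}{2\sigma^2},\qquad\Lambda:=\frac BA .
\]
Let $\Lambda_0\sim\mathrm{Beta}(b,a-b)$, with moments
\[
M(s):=\E[\Lambda_0^s]=\frac{\Gamma(b+s)\,\Gamma(a)}{\Gamma(b)\,\Gamma(a+s)}\qquad(s>-b).
\]
By Pythagoras' theorem, $\Lambda=(1+D_m\phi_m/N_m)^{-1}$. The Fisher test attached to $m$ therefore rejects exactly when $\Lambda<\lambda$, where $\lambda$ is defined by $\PP(\Lambda_0<\lambda)=\alpha_m$. It suffices to show that $\beta:=\PP_\theta(\Lambda\ge\lambda)$ is at most $\delta$.

\medskip
\noindent\textbf{Distribution of $(A,B)$.}
Let $S$ be $V$ or $V\cup m$. Almost surely $\bX_S$ has rank $|S|$. Given $\bX_S$, the vector $\bY$ is Gaussian, with mean in the span of $\bX_S$ and covariance $\var(Y|X_S)I_n$. By Cochran's theorem, $\|\bY-\Pi_S\bY\|_n^2$ has the law $\var(Y|X_S)\chi^2(n-|S|)$ and is independent of $(\bX_S,\Pi_S\bY)$. For $S=V\cup m$, this pair determines $A-B=\|(I_n-\Pi_V)\Pi_S\bY\|_n^2/(2\sigma^2)$. Hence
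\begin{equation}\label{laws}
A/\rho\sim\gamma(a),\qquad B\sim\gamma(b),\qquad B\text{ is independent of }A-B .
\end{equation}

\noindent\textbf{Moments of $\Lambda$.}
Let $s,t>0$. By (\ref{laws}) and (\ref{laplace}),
\[
\E_\theta\big[B^se^{-tA}\big]
=\E_\theta\big[B^se^{-tB}\big]\,\frac{\E_\theta[e^{-tA}]}{\E_\theta[e^{-tB}]}
=\frac{\Gamma(b+s)}{\Gamma(b)}\,(1+t)^{-s}(1+\rho t)^{-a}.
\]
Since $u\mapsto\log(1+te^u)$ is convex, $(1+t)^s(1+\rho t)^a\ge(1+\tau t)^{a+s}$ with $\tau:=\rho^{a/(a+s)}$. Writing $A^{-s}=\Gamma(s)^{-1}\int_0^\infty t^{s-1}e^{-tA}dt$ and using Tonelli's theorem and the Beta integral, we get
\begin{equation}\label{comparison}
\E_\theta[\Lambda^s]\le\frac{\Gamma(b+s)}{\Gamma(b)\Gamma(s)}\int_0^\infty\frac{t^{s-1}\,dt}{(1+\tau t)^{a+s}}=\rho^{-as/(a+s)}M(s).
\end{equation}

\noindent\textbf{Product of the two errors.}
Let $0<s<b$. Markov's inequality gives $\alpha_m\le\lambda^sM(-s)$ and $\beta\le\lambda^{-s}\E_\theta[\Lambda^s]$, so that
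\begin{equation}\label{product}
\alpha_m\beta\le\rho^{-as/(a+s)}M(s)M(-s).
\end{equation}
Put $f(u):=(b+u)^{-2}-(a+u)^{-2}$. This function is positive and decreasing on $[0,\infty)$. As $b\ge1/2$ and $a\ge1$,
\[
\sum_{k\ge0}f(k)\le f(0)+\int_0^\infty f(u)\,du=\Big(\frac1b-\frac1a\Big)\Big(\frac1b+\frac1a+1\Big)\le\frac{8D_m}{N_m(n-d)}=:v .
\]
Euler's product (\ref{euler}) then yields
\[
M(s)M(-s)=\prod_{k\ge0}\Big(1+\frac{f(k)}{s^{-2}-(b+k)^{-2}}\Big)\le\exp\Big(\frac v{s^{-2}-b^{-2}}\Big).
\]
Define $s\in(0,b)$ by $s^{-2}=b^{-2}+v/x_m$. Then $M(s)M(-s)\le e^{x_m}$ and, by (\ref{cond_log}),
\[
2x_m\,\frac{a+s}{as}=\frac{2x_m}s+\frac{2x_m}a\le2\sqrt{vx_m}+\frac{2x_m}b+\frac{2x_m}a\le y_m\le\log\rho .
\]
Thus (\ref{product}) gives $\alpha_m\beta\le e^{-2x_m}e^{x_m}=\alpha_m\delta$, that is, $\beta\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_VV}]
Under $(H_\M)$ we have $x_m\le N_m/5$, so $y_m\le6/\sqrt5+8/5<4.3$. Since $e^{4.3}<74$, convexity gives $e^{y_m}-1\le17y_m$. As $n-d=N_m+D_m$,
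\[
17y_m=\frac{102\sqrt{D_mx_m}\sqrt{1+D_m/N_m}+136\,(1+D_m/N_m)\,x_m}{n-d}\le\Delta(m).
\]
Hence (\ref{cond_VV}) implies (\ref{cond_log}), and Theorem \ref{th_log} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sparse}]
Choose $m\in\M$ containing the support of $\theta$. Then $\var(Y|X_m)=\var(Y)-\|\theta\|^2$, so the left-hand side of (\ref{cond_log}) is at least $25\ell/n$. From $|\M|\le(ep/k)^k$ we get $x_m\le\ell$. Moreover $D_m=k\le\ell$ and $N_m\ge n/2$. It follows that $y_m\le(6\sqrt2+16)\ell/n\le25\ell/n$, and Theorem \ref{th_log} applies.
\end{proof}

\end{document}
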